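\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}[2]{\langle #1;#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Non-Convergence of Self-Independent, Bounded-Recall Heuristics:\\ A Proof Without Valency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the non-convergence theorem of Jaggard, Schapira and Wright: if every node of an asynchronous system reacts only to the recent actions of the \emph{other} nodes, and the system has two stable states, then some fair run never becomes constant. The earlier proofs are valency arguments. Ours shows, by a one-step induction, that a graph of reachable histories stays connected, and then applies K\H{o}nig's lemma. It covers any bounded recall, arbitrary action spaces and non-stationary reactions. It also covers randomized reactions, where convergence is required of every possible run. For $n$ deterministic, stationary nodes with $k$-recall, the non-convergent run that it produces activates each node at least once in every $nk$ steps.
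\end{abstract}

\section{Introduction}

Routers that choose paths, gates in a circuit, and players who repeatedly best-respond all follow simple rules that react to what others have recently done. Such rules are known as \emph{adaptive heuristics}~\cite{H05}. A basic question is whether they bring a system to rest when nobody coordinates the times at which its nodes act. Jaggard, Schapira and Wright~\cite{JSW11} found a general obstacle. If the rules have bounded recall and ignore the node's own actions, then a system with two stable states can fail to converge, even though every node acts infinitely often.

The known proofs, however, are more involved than this statement suggests. They classify histories by the outcomes that remain reachable, find a history whose outcome is still open, and show that a scheduler can keep it open while serving every node. We give a proof that needs no such classification. Our contributions are as follows.

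\head{A simpler proof of the non-convergence result (Section~\ref{sec:result}).} We join two stable states by a chain of histories in which neighbors differ at one node, and let the whole chain evolve under schedules that serve the nodes in turn. The resulting histories remain connected. Neighbors cannot be at rest in different states, so at every time some history is not yet at rest. K\H{o}nig's lemma turns these histories into a single fair run. The complete proof consists of two short lemmas and this concluding argument.

\head{Consequences for $r$-fairness and randomness (Section~\ref{sec:schedules}).} For $n$ deterministic, stationary, self-independent nodes with $k$-recall, the same proof yields an $nk$-fair oscillation. An example shows that $nk$ cannot be replaced by anything below $(n-1)k$. A second example shows that, for randomized nodes, the theorem cannot be strengthened to exclude almost-sure convergence under each fixed fair schedule.

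\smallskip
We begin with the earlier proofs (Section~\ref{sec:related}) and the model (Section~\ref{sec:model}).

\section{Related Work}\label{sec:related}

We review the existing proofs of the theorem and the methods from distributed computing on which ours draws.

\head{Valency proofs of the theorem.} The theorem is Theorem~4.1 of~\cite{JSW11}, and it generalizes a result of Sami, Schapira and Zohar on interdomain routing~\cite{SSZ09}. The original proof adapts the valency argument of Fischer, Lynch and Paterson~\cite{FLP85}, within an axiomatic framework due to Taubenfeld~\cite{T91}. The simplest proof for bounded recall that we know of is by Jaggard, Lutz, Schapira and Wright~\cite[Section~4.1]{JLSW17}. It is a direct valency argument in four lemmas, written for deterministic nodes, finite action spaces, and schedules that may activate no node at some steps. Our Lemma~\ref{lem:freeze} adapts their Lemma~2. From their proof we also take the chain of hybrid initial states and the device of enlarging an activated set one node at a time.

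\head{Stateless computation.} Dolev, Erdmann, Lutz, Schapira and Zair~\cite[Theorem~3.1]{DELSZ16} show that two stable states yield an $(n-1)$-fair oscillation, in a model that includes finite, deterministic, historyless, self-independent systems. They apply a valency argument to states augmented with countdown vectors. Their Lemma~3.3 contains a move that is essential to us: activating $\{i,j\}$ turns a disagreement at node $i$ into a disagreement at node $j$. They repeat this move forever to produce a common limit. We use it once to produce an edge.

\head{Connectivity in fault-tolerant computation.} Ruling out consensus by showing that the reachable states stay connected is a standard method of the topological approach to distributed computing~\cite{HS99,HKR13}. Passing to a family of schedules in which fairness is automatic is also known, from the closed schedulers of Lubitch and Moran~\cite{LM95} and the layerings of Moses and Rajsbaum~\cite{MR02}. Section~9 of~\cite{JSW11} asks what topological methods can say about adaptive heuristics. Our contribution is a family of schedules, and an adjacency relation on histories, for which the method applies directly to bounded-recall dynamics.

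\section{The Model}\label{sec:model}

We work in the model of~\cite{JSW11}, with lighter notation.

\head{Nodes and histories.} Each node $i\in[n]=\{1,\ldots,n\}$ has an action space $A_i$, which may be infinite. A \emph{profile} is an element of $A=A_1\times\cdots\times A_n$. A \emph{history} of length $t\geq 1$ is a sequence of profiles indexed by the times $1,\ldots,t$. We write $a^t$ for the history made of $t$ copies of the profile $a$.

\head{Schedules.} A \emph{schedule} $\sigma$ names, for each time $t$, a nonempty set $\sigma(t)\subseteq[n]$ of \emph{activated} nodes. It is \emph{fair} if it activates every node infinitely often, and \emph{$r$-fair} if it activates every node within any $r$ consecutive steps.

\head{Reaction functions and their restrictions.} The \emph{reaction function} $f_i$ maps each history to a probability distribution on $A_i$. All we use about a distribution is that it determines a nonempty set of \emph{possible outcomes}, its support. If there is always just one, then $f_i$ is \emph{deterministic} and we regard $f_i(h)$ as an action.

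The function $f_i$ is \emph{self-independent} if it ignores all of node $i$'s own actions. It has \emph{$k$-recall} if, on histories of length at least $k$, it depends only on the length and the last $k$ profiles. It is \emph{stationary} if it ignores the length as well, and \emph{historyless} if it is stationary with $1$-recall. \emph{Bounded recall} means $k$-recall for some $k\geq1$, and we may use the same $k$ for all nodes. Self-independence and $k$-recall together give the only property that we need:
\begin{equation}\label{eq:star}
\parbox{0.82\textwidth}{if $h$ and $h'$ have the same length $t\geq k$, and their last $k$ profiles agree outside coordinate $i$, then $f_i(h)=f_i(h')$.}\tag{$*$}
\end{equation}

\head{Dynamics.} Activating a set $S$ after a history $h$ appends one profile to $h$. In this profile each $i\in S$ plays a possible outcome of $f_i(h)$, and every other node repeats its last action. In a deterministic system we denote the resulting history by $\ex{h}{S}$. A \emph{run} is an infinite sequence of profiles that starts with an arbitrary \emph{initial history} and is extended by activating $\sigma(t)$ at each later time $t$. The run is fair, or $r$-fair, if $\sigma$ is.

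\head{Convergence and stable states.} A run \emph{converges} to $a$ if all but finitely many of its profiles equal $a$. A \emph{stable state} is a profile to which some fair run converges. This includes every profile that is a fixed point of the reaction functions from some time on, since a run may start with many copies of it. The system is \emph{convergent} if all fair runs converge, and \emph{$r$-convergent} if all $r$-fair runs do.

\section{Non-Convergence Result}\label{sec:result}

\begin{theorem}[Jaggard, Schapira and Wright~\cite{JSW11}]\label{thm:main}
A convergent system whose reaction functions are self-independent and have bounded recall has at most one stable state.
\end{theorem}

The reaction functions may be non-stationary and randomized. Appendix~\ref{ap:proof} contains the complete proof, which applies unchanged if empty activation sets are permitted as in~\cite{JLSW17}. Here we illustrate the idea in the most familiar special case and compare it with the earlier arguments.

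\head{Deterministic historyless dynamics.} In this case the stable states are the fixed points of $(f_1,\ldots,f_n)$. Call two profiles neighbors if they differ in at most one coordinate, and write $F_S(a)$ for the profile obtained from $a$ by activating $S$. If $a$ and $b$ agree outside coordinate $i$, then for every node $j$ the sequence
\[
F_{\{j\}}(a),\qquad F_{\{i,j\}}(a),\qquad F_{\{i,j\}}(b),\qquad F_{\{j\}}(b)
\]
is a chain of neighbors. The first and last pairs can differ only at $i$, and by self-independence the middle pair can differ only at $j$.

Take a chain of neighbors between two fixed points $p\neq q$, and replace each of its links in this way. We get a new chain from $p$ to $q$, each member of which arises from a member of the old chain by activating a set that contains $j$. Repeat this with $j=1,\ldots,n,1,\ldots$. By self-independence, distinct fixed points are never neighbors, so each chain has a member that is not fixed. The ancestors of that member are not fixed either. K\H{o}nig's lemma now gives a fair run that never reaches a fixed point.

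\head{Comparison with the valency proofs.} The proof in~\cite{JLSW17} has four steps: (1) a simulation of $k$-recall by $1$-recall; (2) a proof that each fair run of a convergent system eventually commits to an outcome; (3) the existence of an uncommitted history; and (4) a fair-extension lemma, which says that an uncommitted history has an uncommitted extension that activates any prescribed node.

We keep a version of step~(2), which is immediate for deterministic stationary systems. Step~(4) is the core of that proof, as its counterpart is in~\cite{JSW11}, and we do not need it, because we fix in advance when each node must act. Of step~(3) only the chain of hybrids remains, as the base case of an induction. Step~(1), which relies on steps with no active node, is also unnecessary, because our induction is the same for every $k$. In contrast to the arguments of~\cite{JSW11,JLSW17,DELSZ16}, this induction never refers to the limit of a run. It only compares actions one step ahead.

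\section{$r$-Convergence and Randomness}\label{sec:schedules}

This section records a by-product of the proof and two limits on strengthening the result. The proof of Theorem~\ref{thm:main} does not depend on it.

\head{How fair is the oscillation?} The schedules in our proof serve each node periodically. This gives the following bound, proved in Appendix~\ref{ssec:rfair}.

\begin{cor}\label{cor:rfair}
Suppose that all $n$ reaction functions are deterministic, stationary and self-independent, and have $k$-recall. If there are two stable states, then the system is not $nk$-convergent.
\end{cor}

For $k=1$ and finite action spaces, the bound $n-1$ of~\cite{DELSZ16} is sharper. The next example, which extends Example~6.1 of~\cite{JSW11}, shows that the factor $k$ is needed.

\begin{example}\label{ex:tight} {\bf (two stable states, yet $r$-convergent for all $r<(n-1)k$)}
Let $n\geq2$ nodes have actions $x$ and $y$. A node chooses $y$ exactly when some other node has action $y$ in one of the last $k$ profiles. Both unanimous profiles are stable.

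Consider an $r$-fair run that does not converge, from $k$ steps after its initial history onward. No profile contains two $y$'s and no $k$ consecutive profiles are free of $y$'s, since either event forces convergence. Call the node that most recently had action $y$ the \emph{holder}. Any other node that is activated chooses $y$ and becomes the holder. Let the holder change at times $s_1<s_2<\cdots$, and let $e_m$ be the last time in $[s_m,s_{m+1})$ at which the holder has action $y$. That node chooses $x$ at time $e_m+1$, so $e_m\geq e_{m-1}+k$. Hence $s_{m+1}>e_1+(m-1)k$. On the other hand, at most $n-1$ nodes are activated strictly between $s_m$ and $s_{m+n-1}$, so $s_{m+n-1}-s_m\leq r$. Letting $m$ grow gives $r\geq(n-1)k$.
\end{example}

\head{Do randomized reactions help?} For randomized nodes, Theorem~\ref{thm:main} says that a non-convergent fair run is possible. It need not have positive probability under any fixed schedule.

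\begin{example}\label{ex:random} {\bf (two stable states, yet almost-sure convergence)}
Let three nodes have actions $x$ and $y$. An activated node copies the current action of one of the other two, chosen uniformly and independently. Both unanimous profiles are stable, and neither can be left. A fair schedule has infinitely many occasions on which it activates at least two nodes together, or two different single nodes in succession. Whatever has happened before, each such occasion produces unanimity with probability at least $1/4$. Indeed, if two nodes act, it suffices that both copy the third. If all three act, it suffices that two nodes that agree copy each other. So under every fixed fair schedule the system converges with probability $1$.
\end{example}

\section{Future Research}

We have derived the non-convergence theorem from the connectivity of reachable histories. The examples above suggest two further questions.

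\head{The exact fairness threshold.} Corollary~\ref{cor:rfair} and Example~\ref{ex:tight} leave a gap of $k$ steps.

\begin{problem}
For $n,k\geq 2$, can $nk$ be replaced by $(n-1)k$ in Corollary~\ref{cor:rfair}?
\end{problem}

\head{Adaptive schedulers.} In Example~\ref{ex:random} the schedule is chosen before the random choices are made. It would be interesting to determine when a fair scheduler that observes past outcomes can prevent convergence with positive probability.

\appendix

\section{A Connectivity Approach}\label{ap:proof}

We prove Theorem~\ref{thm:main} from two lemmas. The first says that the fair runs of a convergent system eventually lose the ability to move. The second says that a suitable set of reachable histories is connected at all times. Property~\eqref{eq:star} is assumed throughout.

The only outside fact we use is K\H{o}nig's lemma: an infinite rooted forest with finitely many roots, in which every vertex has finitely many children, contains an infinite branch.

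\subsection{Convergent Systems Freeze}

\begin{definition}[Frozen history]
A history $h$ is \emph{frozen} if every run with initial history $h$ repeats the last profile of $h$ forever.
\end{definition}

A step taken from a frozen history leads to a frozen history with the same last profile.

\begin{lemma}\label{lem:freeze}
In a convergent system, all sufficiently long prefixes of a fair run are frozen.
\end{lemma}

\begin{proof}
Let the run converge to $a$. Say that node $i$ \emph{can stay} at $t$ if $a_i$ is a possible outcome of $f_i(a^t)$, and that it \emph{can leave} at $t$ if some other action is. For large $t$, the nodes react to the run's prefix of length $t$ as they do to $a^t$. So, by fairness, every node can stay at infinitely many $t$. If each node can leave at only finitely many $t$, then all long prefixes are frozen.

Suppose instead that some node $j$ can leave at infinitely many $t$. Start from $a^k$ and give the nodes turns in cyclic order, activating only $i$ during a turn of $i$. If such a turn begins at the profile $a$, then by~\eqref{eq:star}, from its $k$th step on, node $i$ reacts to the current history as it does to $a^t$, where $t$ is the current length. We can therefore end every turn at the profile $a$, and in each turn of $j$ we can first make $j$ leave $a_j$. This run is fair and does not converge, a contradiction.
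\end{proof}

\subsection{Reachable Histories Stay Connected}

In this subsection the system is deterministic.

\begin{definition}[Blocks, allowed sets, adjacency]
Divide time into \emph{blocks} $\{1,\ldots,k\}$, $\{k+1,\ldots,2k\},\ldots$, and give these blocks the \emph{leaders} $1,\ldots,n,1,\ldots$ in cyclic order. At the first step of a block, the \emph{allowed} sets are those that contain its leader. At every other step, all nonempty sets are allowed.

Two histories of length $t$ are \emph{$i$-adjacent} if they agree outside coordinate $i$ from the start of the block that contains $t$ through time $t$. They are \emph{adjacent} if they are $i$-adjacent for some $i$.
\end{definition}

Let $P$ and $Q$ be histories of the same length $T\geq k$. For $0\leq m\leq n$, let $h_m$ be the history in which nodes $1,\ldots,m$ act as in $Q$ and the others act as in $P$. Define
\[
R_T=\{h_0,\ldots,h_n\},\qquad
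R_{t+1}=\{\ex{h}{S} : h\in R_t,\ S\text{ is allowed at time }t+1\}.
\]
We call these histories $\ex{h}{S}$ the \emph{children} of $h$.

\begin{lemma}\label{lem:connected}
For every $t\geq T$, the set $R_t$ is connected under adjacency.
\end{lemma}

\begin{proof}
The set $R_T$ is connected because $h_{m-1}$ and $h_m$ are $m$-adjacent. To pass from $R_t$ to $R_{t+1}$, it suffices to check two facts.

\emph{The children of one history $h$ are connected.} If $S$ is allowed, then so is $S\cup\{i\}$, and $\ex{h}{S}$ is $i$-adjacent to $\ex{h}{S\cup\{i\}}$. Adding nodes one at a time joins every child to $\ex{h}{[n]}$.

\emph{If $h,h'\in R_t$ are $i$-adjacent, then they have adjacent children.} If time $t+1$ does not start a block, then $\ex{h}{\{i\}}$ and $\ex{h'}{\{i\}}$ are $i$-adjacent, since only $i$ moves. If it starts a block with leader $j$, then the last $k$ times form a block, so $f_i(h)=f_i(h')$ by~\eqref{eq:star}. The last profiles of $\ex{h}{\{i,j\}}$ and $\ex{h'}{\{i,j\}}$ thus agree outside coordinate $j$. These are their only profiles in the new block, so the two children are $j$-adjacent.
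\end{proof}

\subsection{Convergent Systems Have Only One Stable State}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ and $q$ be stable states of a convergent system. By Lemma~\ref{lem:freeze}, there are frozen histories $P$ and $Q$, of a common length $T\geq k$, that end in $p$ and $q$. If the system is randomized, replace each distribution by one of its possible outcomes, making the same choice for equal distributions. This preserves~\eqref{eq:star} and only discards runs, so the system stays convergent and $P$ and $Q$ stay frozen. Now form the sets $R_t$.

Some $R_t$ consists entirely of frozen histories. Otherwise, since the parent of an unfrozen history is unfrozen, K\H{o}nig's lemma would give a run that uses only allowed sets and has no frozen prefix of length at least $T$. That run activates the leader of every block, so it is fair, contrary to Lemma~\ref{lem:freeze}.

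Let $h$ and $h'$ be $i$-adjacent members of this $R_t$. Their last profiles $a$ and $b$ agree outside coordinate $i$. Activate $\{i\}$ for $k$ steps after each of them. Both are frozen, so the profiles remain $a$ and $b$. By~\eqref{eq:star}, node $i$ makes the same choice in both at the $k$th step, and so $a=b$.

By Lemma~\ref{lem:connected}, all members of $R_t$ therefore end in the same profile. Among them are a descendant of $h_0=P$, which ends in $p$, and a descendant of $h_n=Q$, which ends in $q$. Hence $p=q$.
\end{proof}

\subsection{Extension to $r$-Fair Schedules}\label{ssec:rfair}

\begin{proof}[Proof of Corollary~\ref{cor:rfair}]
In a deterministic stationary system, if a fair run converges to $a$, then $f_i(a^t)=a_i$ for all $i$ and all $t\geq k$. The conclusion of Lemma~\ref{lem:freeze} thus holds for every fair run that converges, whether or not the system is convergent. The proof above needs this conclusion only for the two runs that converge to $p$ and $q$, and for a run that uses only allowed sets. The last run is $nk$-fair, because each node leads every $n$th block. So $nk$-convergence already implies $p=q$.
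\end{proof}

\end{document}
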